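# Minimal cut-generating functions and maximal S-free sets: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S\subset\mathbb R^q$ be a closed set that misses the origin but whose closed convex hull contains it. The main theorem of Conforti, Cornuéjols, Daniilidis, Lemaréchal and Malick states that a minimal cut-generating function represents a maximal $S$-free set, under either of two assumptions on recession cones. We give a short proof, based on separation and one convex combination of sublinear functions. The first case is obtained exactly as stated. The second is false as stated, as we show by an example in $\mathbb R^3$. We prove it after inserting one closure in its assumption. This changes nothing when the cone concerned is closed, which the original proof takes for granted and which always holds when the closed convex hull of $S$ is a polyhedron.

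*Key words:* Integer programming; Convex analysis; Cut-generating functions; $S$-free sets

*MSC Subject Classification:* Primary: 52A41, 90C11

---

**1. Introduction.** Fix a nonempty closed set $S\subset\mathbb R^q$ with $0\notin S$. Each $q\times n$ matrix $R=[r_1\dots r_n]$ defines a set

$$X=\{x\in\mathbb R^n_+ : Rx\in S\},$$

to be separated from the origin. Following Conforti, Cornuéjols, Daniilidis, Lemaréchal and Malick [6], call a sublinear function $\rho:\mathbb R^q\to\mathbb R$ a *cut-generating function* (CGF) if $\sum_j\rho(r_j)x_j\geqslant1$ holds on $X$ for all $n$ and $R$. This is equivalent to

$$\rho(s)\geqslant 1\quad\text{for all } s\in S. \tag{1}$$

Indeed, (1) suffices because $\sum_j\rho(r_j)x_j\geqslant\rho(Rx)$, and the instance $R=[s]$, $x=1$ shows that it is necessary.

**1.1 Minimality versus maximality.** We keep the vocabulary of [6]. Sublinear functions are always finite-valued. Such a function $\rho$ *represents* the set

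$$V=V(\rho):=\{r\in\mathbb R^q:\rho(r)\leqslant1\}.$$

An *$S$-free set* is a closed convex neighborhood of $0$ whose interior misses $S$. Since $\operatorname{int}V=\{r:\rho(r)<1\}$, condition (1) says that $V$ is $S$-free.

A CGF is *minimal* if no other CGF lies below it. An $S$-free set is *maximal* if no other $S$-free set contains it. Every $S$-free set $V$ has a smallest representation $\mu_V$ (see [4, 6]), which is called *strongly minimal* when $V$ is maximal.

Does a minimal CGF $\rho$ represent a maximal set? For $\rho\geqslant0$ the answer is yes, by a classical argument: the gauge of a strictly larger $S$-free set would be a smaller CGF. When $\rho$ takes negative values, that gauge no longer lies below $\rho$, and the answer can be no [6, Example 4.5].

Positive answers were first obtained for sets arising in integer programming:

- finite sets [8, 7];
- integer points of an affine space [5, 1];
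- integer points of a rational polyhedron [7, 2].

General closed sets were then treated in [6]; see also the survey [3, §4.2].

**1.2 The theorem.** Write $\overline S:=\overline{\operatorname{conv}}(S)$. For a closed convex set $A\ni0$, let $A_\infty:=\{r:\lambda r\in A\text{ for all }\lambda>0\}$ be its recession cone. Let $L:=V_\infty\cap(-V_\infty)$ be the lineality space of $V$.

**Theorem 1.1** *Assume $0\in\overline S$. Let $\rho$ be a minimal CGF and $V=V(\rho)$. Then $V$ is a maximal $S$-free set in each of the following cases:*

(i) $V_\infty\cap\overline S_\infty=\{0\}$;

(ii′) $\overline S=U+\overline S_\infty$ *for some bounded set $U$, and* $V_\infty\cap\operatorname{cl}(\overline S_\infty+L)=L$.

*In particular, a minimal $\mu_V$ is strongly minimal in these cases.*

Theorem 5.1 of [6] has the same case (i). Its second case is

(ii) $\overline S=U+\overline S_\infty$ for some bounded set $U$, and $V_\infty\cap\overline S_\infty=L\cap\overline S_\infty$.

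Because $V_\infty+L=V_\infty$, the last equality is equivalent to

$$V_\infty\cap(\overline S_\infty+L)=L .$$

Thus (ii) and (ii′) differ only by the closure, and *they coincide whenever $\overline S_\infty+L$ is closed*. This holds if $\overline S_\infty$ is polyhedral, in particular if $\overline S$ is a polyhedron or $q\leqslant2$. It also holds if $\overline S_\infty\cap L$ is a subspace [9, Cor. 9.1.3].

We do not prove the statement under (ii) alone, because it is false: see Example 4.1. The proof in [6] uses closedness of $\overline S_\infty+L$ without assuming it.

**1.3 Scope of the paper.** The only earlier argument for general $S$ that we know is the one in [6]. It develops the theory of smallest prepolars and proves that minimal CGF's represent asymptotically maximal sets. It then selects an extreme ray of the polar cone of $V_\infty$, removes shrinking neighborhoods of that ray from the prepolar, and finds an unbounded sequence of points of $S$ in the resulting enlargements of $V$. None of these steps is needed here, and our proof of Theorem 1.1 invokes no result of [6].

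Three of our ingredients have antecedents. Rescaling the normals of a larger $S$-free set, as in Lemma 3.3, is done in [2, Lemma 11] and [6, Prop. 5.5]. The convex combination in Lemma 3.2 is related to the facet-by-facet tilting of a polyhedron in [2, Lemma 11]. The limiting argument of §3.2 is adapted from the end of the proof in [6]. Our contribution is the growth condition (4) below, and the observation that it lets us ignore all points of $S$ outside a slight dilation of $V$.

Section 2 lists the textbook facts that we use. Section 3 proves Theorem 1.1, Section 4 gives the counterexample, and Section 5 concludes.

**2. Sublinear functions: standard facts.** The polar of $A\subset\mathbb R^q$ is $A^\circ:=\{d:d^\top r\leqslant1\text{ for all }r\in A\}$. We use three facts from [9, §§11, 13, 14].

- *Separation.* If $W$ is convex with nonempty interior and $s\notin\operatorname{int}W$, some $e\neq0$ satisfies $e^\top w\leqslant e^\top s$ for all $w\in W$.
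- *Support functions.* If $\rho$ is sublinear, the set $G_\rho:=\{d:d^\top r\leqslant\rho(r)\text{ for all }r\}$ is nonempty, convex and compact, and $\rho(r)=\max_{d\in G_\rho}d^\top r$.
- *Bipolar theorem.* $A^{\circ\circ}=\overline{\operatorname{conv}}(A\cup\{0\})$.

By the second fact, $V=V(\rho)$ is the polar of $G_\rho$. The third then gives

$$V^\circ=\{\lambda d: 0\leqslant\lambda\leqslant1,\ d\in G_\rho\}. \tag{2}$$

Positive homogeneity gives $V_\infty=\{r:\rho(r)\leqslant0\}$. For $\ell\in L$, adding $\ell$ or $-\ell$ to the argument therefore cannot increase $\rho$, so

$$\rho(r+\ell)=\rho(r)\quad\text{for all }r\in\mathbb R^q,\ \ell\in L. \tag{3}$$

**3. From minimality to maximality.** Assumptions (i) and (ii′) serve only to provide a constant $C\geqslant0$ such that

$$\rho(-s)\leqslant C\rho(s)\quad\text{for all }s\in S. \tag{4}$$

We first show that this inequality is enough.

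**Theorem 3.1** *Assume $0\in\overline S$. If a minimal CGF $\rho$ satisfies* (4), *then $V(\rho)$ is a maximal $S$-free set.*

**3.1 The growth condition suffices.** For $t>1$, set

$$S_t:=\{s\in S:\rho(s)\leqslant t\}.$$

Outside $S_t$, inequality (1) has slack. By (4), this slack absorbs a small move from $\rho$ toward any sublinear minorant.

**Lemma 3.2 (Only $S_t$ matters)** *Let $\rho$ be a minimal CGF satisfying* (4), *and let $t>1$. If a sublinear function $\tau\leqslant\rho$ satisfies $\tau\geqslant1$ on the (possibly empty) set $S_t$, then $\tau=\rho$.*

*Proof.* Set

$$\varepsilon:=\frac{1-1/t}{1+C}\in\,]0,1[\,,\qquad \rho':=(1-\varepsilon)\rho+\varepsilon\tau .$$

Then $\rho'$ is sublinear, $\rho'\leqslant\rho$, and $\rho'\geqslant1$ on $S_t$. For $s\in S\setminus S_t$ we have $\tau(s)\geqslant-\tau(-s)\geqslant-\rho(-s)\geqslant-C\rho(s)$, hence

$$\rho'(s)\geqslant\big(1-\varepsilon(1+C)\big)\rho(s)=\rho(s)/t>1 .$$

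So $\rho'$ is a CGF. Minimality gives $\rho'=\rho$, that is, $\tau=\rho$. □

The minorant $\tau$ will be built from hyperplanes separating the points of $S$ from a larger $S$-free set.

**Lemma 3.3 (Rescaled separators)** *Let $\rho$ be sublinear and let $W\supset V(\rho)$ be $S$-free. For each $s\in S$ there is $d_s\in G_\rho$ such that*

$$d_s^\top s\geqslant1\qquad\text{and}\qquad d_s^\top w\leqslant\rho(s)\quad\text{for all }w\in W. \tag{5}$$

*Proof.* Separate $s$ from $W$ by some $e\neq0$. Since $0\in\operatorname{int}W$, we have $e^\top s>0$, so we may assume $e^\top s=1$. Then $e\in W^\circ\subset V(\rho)^\circ$. By (2), $e=\lambda d_s$ with $d_s\in G_\rho$ and $0<\lambda\leqslant1$. Therefore $d_s^\top s=1/\lambda\geqslant1$, and $d_s^\top w\leqslant d_s^\top s\leqslant\rho(s)$ for all $w\in W$. □

*Proof of Theorem 3.1.* Let $W\supset V(\rho)$ be $S$-free, and fix $t>1$.

The set $S_t$ is nonempty. Otherwise Lemma 3.2, applied to a linear minorant of $\rho$, would show that $\rho$ is linear. Then (1) would extend from $S$ to $\overline S$, which contains $0$, a contradiction.

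With the vectors of Lemma 3.3, we can thus define a sublinear function

$$\tau(r):=\sup_{s\in S_t}d_s^\top r\leqslant\rho(r).$$

By (5), $\tau\geqslant1$ on $S_t$ and $\tau\leqslant t$ on $W$. Lemma 3.2 gives $\tau=\rho$, so $\rho\leqslant t$ on $W$. Letting $t\downarrow1$ yields $W\subset V(\rho)$. □

**3.2 Checking the growth condition.** It remains to derive (4) from the assumptions on recession cones.

*Proof of Theorem 1.1.* By Theorem 3.1, it suffices to prove (4). If no constant works, there are points $s_k\in S$ with

$$\rho(-s_k)>k\rho(s_k)\geqslant k,\qquad k=1,2,\dots \tag{6}$$

In case (i), set $u_k:=s_k$. In case (ii′), let $u_k$ be the orthogonal projection of $s_k$ onto $L^\perp$. By (3), the inequalities (6) also hold for $u_k$. In particular $\|u_k\|\to+\infty$, and along a subsequence $u_k/\|u_k\|$ tends to a unit vector $u$. Dividing (6) by $k\|u_k\|$ and passing to the limit gives $\rho(u)\leqslant0$, so $u\in V_\infty$.

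*Case* (i). For each $\lambda>0$ and $k$ large, $\lambda u_k/\|u_k\|$ lies on the segment $[0,s_k]\subset\overline S$. Hence $\lambda u\in\overline S$ for all $\lambda>0$. Thus $u\in V_\infty\cap\overline S_\infty=\{0\}$, a contradiction.

*Case* (ii′). We have $u_k\in U+(\overline S_\infty+L)$, where $U$ is bounded and $\overline S_\infty+L$ is a cone. Hence $u\in\operatorname{cl}(\overline S_\infty+L)$, and (ii′) gives $u\in L$. But $u$ is a unit vector of $L^\perp$, a contradiction. □

**Remark 3.4 (Asymptotic maximality)** Theorem 4.10 of [6] states that $W_\infty=V_\infty$ whenever $\rho$ is a minimal CGF and $W\supset V=V(\rho)$ is $S$-free. We did not need this, but it follows directly from Lemma 3.3. The function $r\mapsto\sup_{s\in S}d_s^\top r$ is a CGF below $\rho$, so it equals $\rho$. Each linear form $d_s$ is bounded above on $W$, hence nonpositive on $W_\infty$. Thus $\rho\leqslant0$ on $W_\infty$, that is, $W_\infty\subset V_\infty$. The reverse inclusion is clear. □

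**4. The closure cannot be omitted.** We now show that (ii) does not imply the conclusion of Theorem 1.1. By §1.2, this requires $q\geqslant3$ and a non-polyhedral cone $\overline S_\infty$.

**Example 4.1** Write $r=(\phi,\psi,\omega)\in\mathbb R^3$, and let

$$K:=\{r:\psi\geqslant0,\ \omega\geqslant0,\ \phi^2\leqslant\psi\omega\}$$

be the closed convex cone of positive semidefinite $2\times2$ matrices. Define

$$a:=(1,-1,-1),\qquad S:=\{a\}\cup\{r\in a+K:\psi\geqslant2\},\qquad\rho(r):=\max\{\phi,\psi\}.$$

The set $S$ is closed and misses $0$. Since $\rho\geqslant1$ on $S$, the function $\rho$ is a CGF. It represents $V=\{r:\phi\leqslant1,\ \psi\leqslant1\}$.

*Claim 1: $0\in\overline S$ and* (ii) *holds.* Clearly $\overline S\subset a+K$. If $v\in K$ has a positive second coordinate, then $a+\lambda v\in S$ for all large $\lambda$, so $a+v\in\operatorname{conv}(S)$. Such vectors $v$ are dense in $K$. Therefore

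$$\overline S=a+K,\qquad\overline S_\infty=K,$$

and we can take $U=\{a\}$. Since $-a=(-1,1,1)\in K$, we have $0\in\overline S$.

Next, $V_\infty=\{r:\phi\leqslant0,\ \psi\leqslant0\}$ and $L$ is the $\omega$-axis. A point of $V_\infty\cap K$ has $\psi=0$, hence $\phi=0$. So $V_\infty\cap K=L\cap K$.

*Claim 2: $\rho$ is minimal.* Let $\tau\leqslant\rho$ be a CGF. Then $G_\tau$ is a closed convex subset of the segment

$$G_\rho=\{d(\lambda):0\leqslant\lambda\leqslant1\},\qquad d(\lambda):=(\lambda,1-\lambda,0).$$

Since $\tau(a)\geqslant1$ and $d(\lambda)^\top a=2\lambda-1$, the set $G_\tau$ contains $d(1)$. For $k=1,2,\dots$, consider

$$s_k:=a+(-3k,\,3,\,3k^2)=(1-3k,\ 2,\ 3k^2-1)\in S .$$

Since $\tau(s_k)\geqslant1$ and $d(\lambda)^\top s_k=2-(3k+1)\lambda$, the set $G_\tau$ contains some $d(\lambda_k)$ with $0\leqslant\lambda_k\leqslant1/(3k+1)$. Being closed, it contains $d(0)$. Hence $G_\tau=G_\rho$ and $\tau=\rho$. Taking $\tau=\mu_V$ shows in particular that $\rho=\mu_V$.

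*Claim 3: $V$ is not maximal.* The set $W:=\{r:\phi\leqslant1,\ \psi\leqslant2\}$ strictly contains $V$. It is $S$-free, because $a$ has $\phi=1$ and all other points of $S$ have $\psi\geqslant2$.

Thus $\mu_V$ satisfies every assumption of [6, Theorem 5.1(ii)] and is not strongly minimal. □

The example locates the gap in [6]. In Case (ii) of that proof, a limit of normalized vectors is asserted to lie in the projection of $\overline S_\infty$ onto $L^\perp$. It is only known to lie in the closure of this projection, and the projection is closed exactly when $\overline S_\infty+L$ is.

Here the projection of $K$ is $\{(\phi,\psi,0):\psi>0\}\cup\{0\}$. The normalized projections of the points $s_k$ tend to $(-1,0,0)$, which lies outside this set and in $V_\infty\setminus L$.

**5. Conclusion and perspectives.** When $0\in\overline S$, the single inequality (4) makes the set represented by a minimal CGF maximal. Case (i) of the theorem of [6] and the corrected case (ii′) are two ways of guaranteeing this inequality. We leave two questions aside.

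*Question 1.* Condition (4) is not necessary. For instance, it fails for $\rho(\phi,\psi)=\max\{\phi,\psi\}$ on $\mathbb R^2$ when $S$ is the boundary of $V(\rho)$, although $\rho$ is minimal and $V(\rho)$ is maximal. Is there a weaker condition, equally easy to check, under which Lemma 3.2 still holds?

*Question 2.* Example 4.1 involves no integrality. Is assumption (ii) sufficient as printed when $S$ is a translate of the set of integer points in a closed convex set?
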